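\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Algorithm-Dependent Generalization Bounds\\ for Deep Residual Networks}
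\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Cao and Gu proved that gradient descent on a wide ReLU residual network stays near its random initialization and reaches small test error, with a width requirement that is logarithmic in the depth. We give a short proof of their optimization theorem, their Rademacher complexity theorem and the resulting test error guarantee, using only textbook inequalities. One exponential moment, summed over all sets of neurons that could change sign, shows that the network gradient barely moves near initialization. The perceptron argument then controls the trajectory. The proof uses no covering nets and no descent lemma. It also allows a larger radius and step size, removes a logarithm from the complexity bound, and covers every residual scaling of order $1/L$, however small the margin is.
\end{abstract}

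\section{Introduction}
An overparameterized network can fit arbitrary labels, so a bound on its test error has to use something about the data and the training algorithm. One successful approach shows that gradient descent fits the data without leaving a small ball around its initialization, and that the networks in this ball form a class of low complexity. \citet{cao2019} carried this out for fully connected ReLU networks. \citet{frei2019} did so for residual networks, and found that the required width is then only logarithmic in the depth.

The proof for residual networks passes through sixteen auxiliary statements. It counts the neurons that change sign, bounds the network on sparse vectors with two covering arguments, and extends its estimates to all inputs with nets of the sphere. These steps lead to a semismoothness inequality for the loss, which is combined with a lower bound on the gradient norm to show that the loss decreases. In this paper we reach the same theorems without these steps.

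\subsection{Our Contributions}
We prove Theorems 3.5 and 3.6 and Corollary 3.7 of \citet{frei2019} in slightly stronger forms, which carry the same numbers below. Three changes make the proof short.
\begin{enumerate}
\item \emph{One moment bound handles all sign changes.} A set $J$ of neurons can change sign only if its preactivations $z_J$ are small, and the change matters only if its backpropagated signal $b_J$ is large. The expectation of $\sum_J\exp(c\|b_J\|^2-\lambda\|z_J\|^2)$ is bounded by the binomial theorem, and this rules out all such sets at once. It replaces both the sign count and the nets of sparse vectors.
\item \emph{The perceptron argument replaces descent.} We track the norm of the displacement from initialization and its correlation with one fixed direction. We never need to show that the loss decreases.
\item \emph{Estimates are needed for only one input at a time.} Both theorems tolerate a fraction $m^{-1/2}$ of exceptional inputs, where $m$ is the width. Markov's inequality therefore replaces the nets of the sphere.
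\end{enumerate}
We also remove a restriction. The original theorems are stated for residual scaling $\theta=1/\Omega(L)$, but the proof of Proposition C.5 there takes $\theta L$ smaller than a constant times the margin $\gamma$. Our proof only needs $\theta L$ to be bounded.

\subsection{Additional Related Work}
Perturbation bounds for deep ReLU networks based on sign counts and sparse vectors are due to \citet{allenzhu2019} and \citet{zou2020}; see \citet{zhang2019} for residual networks. For two-layer networks, \citet{ji2020} gave a short analysis that relies on $1$-homogeneity in the trained weights. \citet{chen2021} extended it to deep fully connected networks, and allowed a small fraction of examples to violate the margin condition. Their optimization argument is also short, but it imports the perturbation bounds from earlier work. \citet{li2025} sharpened these bounds using products of sparse matrices and a cover of the sphere. The last three papers obtain better rates in the target error than the ones considered here, and the two on deep networks require width polynomial in the depth. Our main simplification is to the perturbation bound itself, and we have not seen our proof of it elsewhere.

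Several other ingredients are borrowed. The perceptron argument is that of \citet{novikoff1962}. It was applied to one-hidden-layer leaky ReLU networks by \citet{brutzkus2018} and, with the cross-entropy loss, by \citet{frei2021}, whose version is closest to ours. The surrogate error and the passage from linearization to Rademacher complexity come from \citet{cao2019}. So does the idea of building a separator from the first-layer weights, following \citet{rahimi2008}. The elementary norm bounds for residual layers, and the observation that these layers only increase each coordinate, are in \citet{frei2019}. We bound a squared norm by integrating against a Gaussian vector, as in \citet{hsu2012}. The coupling in Lemma~\ref{lem:margin} is of the kind used for propagation of chaos \citep{sznitman1991}.

\section{Network Architecture and Optimization Problem}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $u_J$ for the restriction of a vector $u$ to the coordinates in $J$. For tuples of matrices, put
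\[
\ip{A}{A'}=\sum_l\tr(A_l^\top A_l'),\qquad \|A\|=\ip AA^{1/2},\qquad \|A\|_1=\sum_l\|A_l\|_F ,
\]
so that $\max_l\|A_l\|_F\le\|A\|\le\|A\|_1$. Throughout, $L,n\ge2$ and $\delta\in(0,1)$.

The weights are $W=(W_1,\dots,W_{L+1})$, where $W_l\in\R^{m_{l-1}\times m_l}$ has columns $w_{l,j}$, $m_0=d$, and $m_1=\dots=m_L$. Let $\sigma(t)=\max(t,0)$. On input $h_0=x$, the preactivations are $z_l=W_l^\top h_{l-1}$ and the hidden layers are
\[
h_1=\sigma(z_1),\qquad h_l=h_{l-1}+\theta\sigma(z_l)\quad(2\le l\le L),\qquad h_{L+1}=\sigma(z_{L+1}).
\]
The output is $f_W(x)=v^\top h_{L+1}$, where $v\in\{\pm1\}^{m_{L+1}}$ is fixed and $\sum_jv_j=0$.

Set $\theta_1=\theta_{L+1}=1$ and $\theta_l=\theta$ otherwise, and let $\Sigma_l=\diag(\ind(z_{l,j}>0))$. Backpropagation computes
\[
b_{L+1}=v,\qquad b_L=W_{L+1}\Sigma_{L+1}v,\qquad b_{l-1}=b_l+\theta W_l\Sigma_lb_l\quad(2\le l\le L),
\]
and the gradient, with the usual convention $\sigma'(0)=0$, is
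\begin{equation}\label{eq:grad}
\nabla_{W_l}f_W(x)=\theta_l\,h_{l-1}(\Sigma_lb_l)^\top .
\end{equation}

Let $S=(x_i,y_i)_{i=1}^n$ be an i.i.d.\ sample from a distribution $\calD$ on $\R^d\times\{\pm1\}$, and let $\ell(t)=\log(1+e^{-t})$. The training loss and the surrogate error are
\[
L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if_W(x_i)),\qquad \calE_S(W)=-\frac1n\sum_{i=1}^n\ell'(y_if_W(x_i)).
\]
Gradient descent updates all layers by $W^{(k+1)}=W^{(k)}-\eta\nabla L_S(W^{(k)})$. We abbreviate $f_0=f_{W^{(0)}}$ and put
\[
\calW_\tau=\big\{W:\ \|W_l-W_l^{(0)}\|_F\le\tau\text{ for all }l\big\}.
\]
The Rademacher complexity of a class $\calH$ is $\Rad_n(\calH)=\E_{S,\xi}\sup_{f\in\calH}\frac1n\sum_i\xi_if(x_i)$, where the $\xi_i$ are independent uniform signs.

\section{Main Theory}
We work under the assumptions of \citet{frei2019}.

\begin{assumption}[Normalized inputs]
$\|x\|=1$ for all $(x,y)\in\supp\calD$.
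\end{assumption}

\begin{assumption}[Separability]\label{as:sep}
There are $\gamma>0$ and a measurable $q:\R^d\to[-1,1]$ such that $f^*(x)=\E_{u\sim N(0,I_d)}[q(u)\sigma(u^\top x)]$ satisfies $yf^*(x)\ge\gamma$ for all $(x,y)\in\supp\calD$. In particular, $\gamma<1$.
\end{assumption}

\begin{assumption}[Gaussian initialization]
The entries of $W_l^{(0)}$ have law $N(0,2/m_l)$. All entries are independent of each other and of $S$.
\end{assumption}

\begin{assumption}[Widths and residual scaling]
For a fixed constant $\kappa\ge1$, we have $\kappa^{-1}\le m_{L+1}/m_L\le\kappa$ and $0\le\theta\le\kappa/L$. The width is $m=\min(m_L,m_{L+1})$.
\end{assumption}

All constants are positive and depend only on $\kappa$. The values of $C$ and $c$ may change from line to line. Both theorems use the same width condition, with a sufficiently large constant $C'$:
\begin{equation}\label{eq:width}
m\ge C'\max\Big\{d,\ \log\frac L\delta,\ \tau^{-2/3}\log\frac m\delta\Big\}.
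\end{equation}
The first theorem says that gradient descent reaches small surrogate error inside $\calW_\tau$.

\begin{theorem}\label{thm:opt}
There are constants $\nu,C,C'$ with the following property. Let $B=\sqrt{\log(2/\delta)}$, and suppose that $0<\tau\le\nu\gamma^3$, $0<\eta\le1/m$, $K\eta\le\nu\tau^2/B$, and \eqref{eq:width} holds. Then, with probability at least $1-\delta$,
\begin{enumerate}[(i)]
\item $W^{(k)}\in\calW_\tau$ for all $k\le K$;
\item $\displaystyle\min_{0\le k<K}\calE_S(W^{(k)})\le\frac1K\sum_{k=0}^{K-1}\calE_S(W^{(k)})\le\frac C\gamma\sqrt{\frac{B}{mK\eta}}$.
\end{enumerate}
\end{theorem}

The second theorem turns surrogate error into test error throughout $\calW_\tau$. It does not use Assumption~\ref{as:sep}.

\begin{theorem}\label{thm:gen}
There are constants $C,C'$ such that, if $0<\tau\le1$ and \eqref{eq:width} holds, then with probability at least $1-\delta$,
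\[
\Rad_n(\{f_W:W\in\calW_\tau\})\le C\big(\tau^{4/3}\sqrt m+\tau\sqrt{m/n}\big),
\]
and every $W\in\calW_\tau$ satisfies
\begin{equation}\label{eq:test}
\P_{(x,y)\sim\calD}(yf_W(x)\le0)\le2\calE_S(W)+C\big(\tau^{4/3}\sqrt m+\tau\sqrt{m/n}\big)+2\sqrt{\frac{\log(1/\delta)}n}.
\end{equation}
\end{theorem}

Together they bound the test error of gradient descent.

\begin{corollary}\label{cor:main}
There are constants $C_3,C_4$ with the following property. Let $\eps\in(0,1)$, $0<\eta\le1/m$ and $B=\sqrt{\log(4/\delta)}$. Suppose that
\[
m\ge C_4\max\Big\{d,\ \log\frac L\delta,\ \frac{B^8}{\gamma^8\eps^{14}}\Big\},\qquad n\ge\frac{C_4B^2}{\gamma^2\eps^4},\qquad K=\Big\lceil\frac{C_3B}{\gamma^2\eps^2m\eta}\Big\rceil .
\]
Then, with probability at least $1-\delta$, some $k<K$ satisfies $\P_{(x,y)\sim\calD}(yf_{W^{(k)}}(x)\le0)\le\eps$.
\end{corollary}

The table compares the two theorems with the originals, omitting constants. Each hypothesis here is implied by the original one, and each bound here is at least as strong.
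\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & \citet{frei2019} & This paper\\
\hline
Radius in Theorem~\ref{thm:opt} & $\gamma^{12}(\log m)^{-3/2}$ & $\gamma^3$\\
Step size & $\min(\tau m^{-1/2},\gamma^4m^{-1})$ & $m^{-1}$\\
Horizon $K\eta$ & $\tau^2\gamma^4\log^{-1/2}(n/\delta)$ & $\tau^2\log^{-1/2}(2/\delta)$\\
Width & $\max\{d\log\frac{mL}\delta,\ \tau^{-4/3}d\log\frac m{\tau\delta},\dots\}$ & $\max\{d,\ \log\frac L\delta,\ \tau^{-2/3}\log\frac m\delta\}$\\
Surrogate error & $\gamma^{-2}(mK\eta)^{-1/2}\log^{1/4}(n/\delta)$ & $\gamma^{-1}(mK\eta)^{-1/2}\log^{1/4}(2/\delta)$\\
Complexity & $\tau^{4/3}\sqrt{m\log m}+\tau\sqrt{m/n}$ & $\tau^{4/3}\sqrt m+\tau\sqrt{m/n}$\\
\hline
\end{tabular}
\end{center}
The original corollary follows from the case $\eta=\Theta(\gamma^4/m)$ of Corollary~\ref{cor:main}, where $K=O(B\gamma^{-6}\eps^{-2})$.

\section{Proof of the Main Theory}
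We use four standard facts. In them, $\|Y\|_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$ is the sub-Gaussian norm.
\begin{enumerate}
\item[(F1)] An $a\times b$ standard Gaussian matrix has spectral norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary 5.35]{vershynin2010}.
\item[(F2)] Up to absolute factors in $s$, the bound $\|Y\|_{\psi_2}\le s$ is equivalent to $\P(|Y|>t)\le2e^{-t^2/s^2}$ for all $t>0$. For centered $Y$ it implies $\E e^{Y}\le e^{Cs^2}$. Independent $Y_j$ satisfy Hoeffding's inequality $\|\sum_j(Y_j-\E Y_j)\|_{\psi_2}^2\le C\sum_j\|Y_j\|_{\psi_2}^2$ \citep[Sections 2.5--2.6]{vershynin2018}.
\item[(F3)] A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\E F\|_{\psi_2}\le C\Lambda$ \citep[Theorem 5.2.2]{vershynin2018}.
\item[(F4)] Let $\phi:\R\to[0,1]$ be $\Lambda$-Lipschitz and let $\calH$ be a fixed class. With probability at least $1-\delta$, every $f\in\calH$ satisfies $\E_\calD\phi(yf(x))\le\frac1n\sum_i\phi(y_if(x_i))+2\Lambda\Rad_n(\calH)+\sqrt{\log(1/\delta)/(2n)}$ \citep[Theorem 3.3 and Lemma 5.7]{mohri2018}.
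\end{enumerate}

Let $\calG$ be the event that $\|W_l^{(0)}\|_2\le C_0:=2\sqrt{2\kappa}+2$ for all $l$. By \eqref{eq:width} and (F1) with $t=\sqrt{2m}$,
\[
\P(\calG^c)\le2(L+1)e^{-m}\le\delta/4 .
\]
This is the only place where the width has to depend on the depth.

We now state three lemmas, which are proved in Appendix~\ref{app:lemmas}. In each, $0<\tau\le1$, the input $x$ is a fixed unit vector, and probabilities refer to the initialization. The first lemma gives the sizes of the gradient and the output.

\begin{lemma}[Gradient and output are bounded]\label{lem:size}
On $\calG$, we have $\|\nabla_{W_l}f_W(x)\|_F\le C\theta_l\sqrt m$ for all $l$ and all $W\in\calW_\tau$, and hence $\|\nabla f_W(x)\|_1\le C\sqrt m$. Moreover, $\|\ind_\calG f_0(x)\|_{\psi_2}\le C$.
\end{lemma}

The second lemma is the main one. It concerns the oscillation of the gradient,
\[
\omega(x)=m^{-1/2}\sup_{W\in\calW_\tau}\|\nabla f_W(x)-\nabla f_0(x)\|_1,
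\]
which is at most $C$ on $\calG$ by Lemma~\ref{lem:size}.

\begin{lemma}[Gradient stability]\label{lem:stable}
There is a constant $C_1$ such that
\[
\P\big(\calG\cap\{\omega(x)>C_1\tau^{1/3}\}\big)\le Ce^{-cm\tau^{2/3}}.
\]
\end{lemma}

The third lemma supplies the direction for the perceptron argument.

\begin{lemma}[Margin at initialization]\label{lem:margin}
There is a tuple $U$ with $\|U\|\le2$, depending on $W^{(0)}$ but not on the example, such that each $(x,y)\in\supp\calD$ satisfies
\[
\P\big(\calG\cap\{y\ip{\nabla f_0(x)}U<\gamma\sqrt m/8\}\big)\le Ce^{-cm\gamma^2}.
\]
\end{lemma}

Two observations connect the lemmas to the theorems. First, let $\mu$ be a distribution on examples that does not depend on $W^{(0)}$. Suppose that, for each fixed example, the probability that $\calG$ holds and the example is ``bad'' is at most $Ce^{-cm\tau^{2/3}}$. Then Fubini's theorem, Markov's inequality and \eqref{eq:width} give
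\begin{equation}\label{eq:most}
\P\big(\calG\cap\{\mu(\text{bad})>m^{-1/2}\}\big)\le C\sqrt m\,e^{-cm\tau^{2/3}}\le\delta/4 .
\end{equation}
Second, integrating the gradient along the segment from $W^{(0)}$ to $W$ gives, for all $W,W'\in\calW_\tau$,
\begin{equation}\label{eq:lin}
\big|f_W(x)-f_0(x)-\ip{\nabla f_{W'}(x)}{W-W^{(0)}}\big|\le2\sqrt m\,\omega(x)\max_l\|W_l-W_l^{(0)}\|_F .
\end{equation}
To justify the integration, note that each preactivation is continuous and piecewise polynomial along the segment. On each piece it vanishes either identically or at finitely many points, so the chain rule with \eqref{eq:grad} is valid outside a finite set.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Condition on $S$. Call an example good if $\omega(x)\le C_1\tau^{1/3}$ and $y\ip{\nabla f_0(x)}U\ge\gamma\sqrt m/8$, and bad otherwise. Since $\tau^{2/3}\le\gamma^2$, Lemmas~\ref{lem:stable} and~\ref{lem:margin} let us apply \eqref{eq:most} to the empirical distribution. Also, $\ind_\calG\frac1n\sum_i|f_0(x_i)|$ has $\psi_2$-norm at most $C$, by Lemma~\ref{lem:size} and the triangle inequality. So with probability at least $1-\delta$,
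\[
\calG\text{ holds},\qquad\text{at most }n/\sqrt m\text{ examples are bad},\qquad\frac1n\sum_i|f_0(x_i)|\le CB .
\]
The rest of the proof is deterministic.

Write $\Delta_j=W^{(j)}-W^{(0)}$ and $\calE_j=\calE_S(W^{(j)})$. Let $R=A\sqrt{BK\eta}$, where the constant $A\ge2$ is chosen below and $\nu\le A^{-2}$. Then $K\eta\le R^2\le R\le\tau$. The constants $C$ below do not depend on $A$ or $\nu$. We prove by induction that $\|\Delta_k\|\le R$ for $k\le K$, which gives (i).

Suppose that $\|\Delta_j\|\le R$ for all $j<k$, and fix such a $j$. The update is $\Delta_{j+1}=\Delta_j+\eta G_j$, where
\[
G_j=\frac1n\sum_ia_iy_i\nabla f_{W^{(j)}}(x_i),\qquad a_i=-\ell'(y_if_{W^{(j)}}(x_i))\in[0,1],\qquad\frac1n\sum_ia_i=\calE_j .
\]

\emph{The correlation with $U$ grows.} For small $\nu$, a good example satisfies
\[
y_i\ip{\nabla f_{W^{(j)}}(x_i)}U\ge(\gamma/8-2C_1\tau^{1/3})\sqrt m\ge\gamma\sqrt m/16 .
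\]
For a bad example the left side is at least $-C\sqrt m$. Hence $\ip{G_j}U\ge\gamma\sqrt m\,\calE_j/16-C$. Summing over $j<k$, and using $\ip{\Delta_k}U\le2\|\Delta_k\|$ and $K\eta\le R$, we get
\begin{equation}\label{eq:corr}
\eta\sqrt m\sum_{j<k}\calE_j\le\frac C\gamma\big(\|\Delta_k\|+R\big).
\end{equation}

\emph{The norm grows slowly.} By \eqref{eq:lin} with $W=W'=W^{(j)}$,
\[
y_i\ip{\nabla f_{W^{(j)}}(x_i)}{\Delta_j}\le y_if_{W^{(j)}}(x_i)+|f_0(x_i)|+2R\sqrt m\,\omega(x_i).
\]
Multiply by $a_i$ and average over $i$. The first term contributes at most $1$, because $t/(1+e^t)\le1$. The second contributes at most $CB$. For the third, separating good and bad examples gives $\frac1n\sum_ia_i\omega(x_i)\le C(\tau^{1/3}\calE_j+m^{-1/2})$. Since also $\eta\|G_j\|^2\le C\eta m\le C$ and $R\le1\le2B$,
\[
\|\Delta_{j+1}\|^2-\|\Delta_j\|^2=2\eta\ip{G_j}{\Delta_j}+\eta^2\|G_j\|^2\le C\eta\big(B+R\tau^{1/3}\sqrt m\,\calE_j\big).
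\]
Sum over $j<k$, and use \eqref{eq:corr} and $\tau^{1/3}\le\nu^{1/3}\gamma$. Choosing first $A$ large and then $\nu$ small, we obtain
\[
\|\Delta_k\|^2\le CA^{-2}R^2+C\nu^{1/3}R\big(\|\Delta_k\|+R\big)\le\tfrac34R^2+\tfrac14R\|\Delta_k\| .
\]
This forces $\|\Delta_k\|\le R$ and completes the induction. Dividing \eqref{eq:corr} at $k=K$ by $K\eta\sqrt m$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply \eqref{eq:most} with $\mu=\calD$, now calling an example bad if $\omega(x)>C_1\tau^{1/3}$. With probability at least $1-\delta/2$, the event $\calG$ holds and
\[
\E_\calD\,\omega(x)\le C_1\tau^{1/3}+Cm^{-1/2}\le C\tau^{1/3},
\]
where the last step uses \eqref{eq:width}. Fix such an initialization and let $\calH=\{f_W:W\in\calW_\tau\}$. Use \eqref{eq:lin} with $W'=W^{(0)}$. The term $\sum_i\xi_if_0(x_i)$ has mean zero, so
\[
\Rad_n(\calH)\le2\tau\sqrt m\,\E_\calD\,\omega(x)+\frac\tau n\sum_l\E_{S,\xi}\Big\|\sum_i\xi_i\nabla_{W_l}f_0(x_i)\Big\|_F\le C\tau^{4/3}\sqrt m+C\tau\sqrt{m/n}.
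\]
Here we bounded each expected norm by its root mean square, which is at most $C\theta_l\sqrt{mn}$ by Lemma~\ref{lem:size}, and used $\sum_l\theta_l\le2+\kappa$.

The function $\phi=-\ell'$ is $\frac14$-Lipschitz, takes values in $[0,1]$, and satisfies $\ind(t\le0)\le2\phi(t)$. So (F4) gives \eqref{eq:test} with conditional probability at least $1-\delta^2$. Finally, $(1-\delta/2)(1-\delta^2)\ge1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We apply both theorems with failure probability $\delta/2$ and radius $\tau=\sqrt{BK\eta/\nu}$. Fix $C_3\ge1$ so that the bound in Theorem~\ref{thm:opt}(ii) is at most $\eps/4$. The number inside the ceiling that defines $K$ is at least $1$, so
\[
m^{-1/2}\le\tau\le\frac{CB}{\gamma\eps\sqrt m}.
\]
For large $C_4$, this gives $\tau\le\nu\gamma^3$ and $m\tau^{2/3}\ge m^{2/3}\ge C'\log(2m/\delta)$, so both theorems apply. At the iterate with the smallest surrogate error, the right side of \eqref{eq:test} is at most
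\[
\frac\eps2+C\Big(\frac{B^8}{\gamma^8\eps^8m}\Big)^{1/6}+\frac{CB}{\gamma\eps\sqrt n},
\]
which is at most $\eps$ for large $C_4$.
\end{proof}

\section{Conclusions}
The guarantees of \citet{frei2019} follow from two properties of a typical example: its gradient is stable near initialization, and that gradient has a margin in a fixed direction. We do not prove the intermediate estimates of that paper that hold uniformly over the sphere, because the theorems do not need them. Depth is harmless because errors from different layers add with weights $\theta_l$ of bounded sum. The remaining $\log L$ in the width comes only from the union bound on the spectral norms.

\appendix
\section{Proofs of Key Lemmas}\label{app:lemmas}
In this appendix, $W_l,h_l,z_l,\Sigma_l,b_l$ refer to the initialization. A tilde marks the same quantities at an arbitrary $\tilde W\in\calW_\tau$. Since $\sum_l\theta_l\le2+\kappa$, nonnegative sequences satisfy
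\begin{equation}\label{eq:gronwall}
e_l\le(1+C\theta_l)e_{l-1}+\theta_lp_l\ \text{ for all }l\quad\Longrightarrow\quad\max_le_l\le e^{C(2+\kappa)}\Big(e_0+\sum_l\theta_lp_l\Big).
\end{equation}
The same holds for recursions that run from the last layer to the first.

\subsection{Proof of Lemma~\ref{lem:size}: gradient and output are bounded}
On $\calG$ we have $\|\tilde W_l\|_2\le C_0+1$. So $\|\tilde h_l\|\le(1+C\theta_l)\|\tilde h_{l-1}\|$ and $\|\tilde b_{l-1}\|\le(1+C\theta_l)\|\tilde b_l\|$, and \eqref{eq:gronwall} gives
\begin{equation}\label{eq:sizes}
\|\tilde h_l\|\le C,\qquad\|\tilde b_l\|\le C\sqrt m .
\end{equation}
The gradient bound follows from \eqref{eq:grad}.

Next we show that the backpropagated signal is sub-Gaussian. Let $\E_{L+1}$ denote expectation over $W_{L+1}$, with the other layers fixed. We claim that, for $1\le l\le L$ and every vector $u$ not depending on $W_{L+1}$,
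\begin{equation}\label{eq:subg}
\E_{L+1}\big[\ind_\calG\,e^{\ip u{b_l}}\big]\le e^{C_2\|u\|^2}.
\end{equation}
We may assume that $W_1,\dots,W_L$ have spectral norm at most $C_0$, since otherwise the left side is zero. Then $b_l=Hb_L$, where $H=(I+\theta W_{l+1}\Sigma_{l+1})\cdots(I+\theta W_L\Sigma_L)$ is fixed and $\|H\|_2\le C$. Thus
\[
\ip u{b_l}=\sum_jv_jY_j,\qquad Y_j=\ip{H^\top u}{w_{L+1,j}}\,\ind(w_{L+1,j}^\top h_L>0).
\]
The $Y_j$ are i.i.d.\ with $\|Y_j\|_{\psi_2}\le C\|u\|/\sqrt{m_{L+1}}$. The sum is centered because $\sum_jv_j=0$, so (F2) proves \eqref{eq:subg}.

Finally, $f_0(x)=\ip{h_L}{b_L}$. Taking $u=sh_L$ in \eqref{eq:subg} gives $\E[\ind_\calG e^{sf_0(x)}]\le e^{Cs^2}$ for all real $s$. Chernoff's bound gives $\P(|\ind_\calG f_0(x)|>t)\le2e^{-ct^2}$, which is the required $\psi_2$ bound.\qed

\subsection{Proof of Lemma~\ref{lem:stable}: gradient stability}
\emph{Reduction to the neurons that change sign.} Work on $\calG$. By \eqref{eq:sizes},
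\[
\|\tilde z_l-z_l\|\le C\|\tilde h_{l-1}-h_{l-1}\|+C\tau,\qquad\|\tilde h_l-h_l\|\le\|\tilde h_{l-1}-h_{l-1}\|+\theta_l\|\tilde z_l-z_l\| .
\]
By \eqref{eq:gronwall}, both differences are at most $C\tau$ in every layer. Let $J_l$ be the set of coordinates where $\tilde\Sigma_l$ and $\Sigma_l$ differ. Each $j\in J_l$ has $|z_{l,j}|\le|\tilde z_{l,j}-z_{l,j}|$, so
\begin{equation}\label{eq:flip}
\|(z_l)_{J_l}\|\le C\tau .
\end{equation}
Put $D_l=\|(b_l)_{J_l}\|$. Then $\|\tilde\Sigma_l\tilde b_l-\Sigma_lb_l\|\le\|\tilde b_l-b_l\|+D_l$, and the backward recursion gives
\[
\|\tilde b_{l-1}-b_{l-1}\|\le(1+C\theta_l)\|\tilde b_l-b_l\|+C\theta_l\big(D_l+\tau\sqrt m\big).
\]
As $\tilde b_{L+1}=b_{L+1}$, \eqref{eq:gronwall} bounds all these differences by $C(\tau\sqrt m+\sum_l\theta_lD_l)$. Substituting in \eqref{eq:grad} and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:reduce}
\|\nabla f_{\tilde W}(x)-\nabla f_0(x)\|_1\le C\sum_l\theta_l\big(\tau\sqrt m+\|\tilde b_l-b_l\|+D_l\big)\le C\tau\sqrt m+C\Big(\sum_l\theta_lD_l^2\Big)^{1/2}.
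\end{equation}

\emph{The moment bound.} Let $\lambda=m\tau^{-4/3}$ and $c_0=\min\{1/(8C_2),\log2\}$. Define
\[
X_l=\max_{J\subseteq\{1,\dots,m_l\}}\big(c_0\|(b_l)_J\|^2-\lambda\|(z_l)_J\|^2\big).
\]
This variable depends only on the initialization and $x$. By \eqref{eq:flip}, for every $\tilde W\in\calW_\tau$,
\begin{equation}\label{eq:DX}
c_0D_l^2\le X_l+Cm\tau^{2/3}.
\end{equation}

Let $\calG_x=\calG\cap\{\|h_1\|\ge1/2\}$. We have $\|h_1\|\ge m_1^{-1/2}\sum_jh_{1,j}$. The right side is an average of $m_1$ independent copies of $\sqrt2\,\sigma(N(0,1))$, whose mean is $\pi^{-1/2}>1/2$. So $\P(\calG\setminus\calG_x)\le2e^{-cm}$ by (F2). Residual layers only increase the nonnegative coordinates of $h_1$. Hence, on $\calG_x$, we have $\|h_{l-1}\|\ge1/2$ for all $1\le l\le L+1$.

Fix $l$ and $J$. If $l\le L$, average \eqref{eq:subg} over a vector $u$ with independent $N(0,2c_0)$ coordinates on $J$ and zeros elsewhere. This gives
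\[
\E_{L+1}\big[\ind_\calG\,e^{c_0\|(b_l)_J\|^2}\big]\le(1-4c_0C_2)^{-|J|/2}\le2^{|J|},
\]
and in this case $z_l$ and $h_{l-1}$ do not depend on $W_{L+1}$. If $l=L+1$, then $e^{c_0\|v_J\|^2}\le2^{|J|}$ deterministically. In both cases,
\[
\E\big[\ind_{\calG_x}e^{c_0\|(b_l)_J\|^2-\lambda\|(z_l)_J\|^2}\big]\le2^{|J|}\,\E\big[\ind(\|h_{l-1}\|\ge\tfrac12)\,e^{-\lambda\|(z_l)_J\|^2}\big]\le\big(2\sqrt{m_l/\lambda}\big)^{|J|}.
\]
For the last step, condition on $h_{l-1}$. The coordinates of $z_l$ are then independent $N(0,s^2)$ with $s^2\ge1/(2m_l)$, and each contributes a factor $(1+2\lambda s^2)^{-1/2}\le\sqrt{m_l/\lambda}$. Summing over $J$ by the binomial theorem yields
\[
\E\big[\ind_{\calG_x}e^{X_l}\big]\le\big(1+2\sqrt{m_l/\lambda}\big)^{m_l}\le e^{Cm\tau^{2/3}}.
\]

By convexity, the same bound holds with $X_l$ replaced by $\bar X=\sum_l\theta_lX_l/\sum_l\theta_l$. Markov's inequality gives
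\[
\P\big(\calG_x\cap\{\bar X>(C+1)m\tau^{2/3}\}\big)\le e^{-m\tau^{2/3}}.
\]
On the rest of $\calG_x$, \eqref{eq:DX} gives $\sum_l\theta_lD_l^2\le Cm\tau^{2/3}$ for all $\tilde W\in\calW_\tau$ at once. Then \eqref{eq:reduce} gives $\omega(x)\le C_1\tau^{1/3}$.\qed

\subsection{Proof of Lemma~\ref{lem:margin}: margin at initialization}
The first layer separates the data by Assumption~\ref{as:sep}. The residual layers add a drift whose mean is the same for all coordinates and all inputs. We cancel it by shifting $q$ by a constant.

\emph{Coupling with independent coordinates.} Write $M=m_1$. For $1\le l\le L$, let $g_l=W_l^\top h_{l-1}/\|h_{l-1}\|$, using a fixed unit vector in place of $h_{l-1}/\|h_{l-1}\|$ if $h_{l-1}=0$. Given the earlier layers, $g_l\sim N(0,2I/M)$. So $W_1,g_2,\dots,g_L$ are independent, and $h_l=h_{l-1}+\theta\|h_{l-1}\|\sigma(g_l)$ for $2\le l\le L$. Define recursively
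\[
\bar h_1=\sigma(g_1)=h_1,\qquad r_l=\E\|\bar h_l\|,\qquad\bar h_l=\bar h_{l-1}+\theta r_{l-1}\sigma(g_l).
\]
The numbers $r_l$ do not depend on $x$, because the law of $(g_1,\dots,g_L)$ does not. Since $\E\|\sigma(g_l)\|\le1$, we have $r_l\le(1+\theta)^{l-1}\le C$. Thus $\|\bar h_l\|$ is a $C$-Lipschitz function of $(g_1,\dots,g_l)$, and by (F3) the variable $Z_l=\big|\|\bar h_l\|-r_l\big|$ has $\|Z_l\|_{\psi_2}\le C/\sqrt m$.

On $\calG$ we have $\|g_l\|\le C_0$, so
\[
\|h_l-\bar h_l\|\le(1+C_0\theta)\|h_{l-1}-\bar h_{l-1}\|+C_0\theta Z_{l-1}.
\]
By \eqref{eq:gronwall}, $\|h_L-\bar h_L\|\le C\theta\sum_{l<L}Z_l$ on $\calG$. The triangle inequality then gives
\begin{equation}\label{eq:couple}
\big\|\,\ind_\calG\|h_L-\bar h_L\|\,\big\|_{\psi_2}\le C/\sqrt m .
\end{equation}

\emph{The separator.} The vectors $u_j=\sqrt{M/2}\,w_{1,j}$ are independent standard Gaussians. Set
\[
r=\theta\sum_{l<L}r_l,\qquad\bar q=\E q(u_1),\qquad\beta=\frac{r\bar q}{1+r},\qquad\alpha_j=\frac{q(u_j)-\beta}{\sqrt{2M}} .
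\]
Then $\alpha$ does not depend on $x$, and $\|\alpha\|\le2$. Moreover,
\[
\ip\alpha{\bar h_L}=\frac1M\sum_{j=1}^M\big(q(u_j)-\beta\big)\Big(\sigma(u_j^\top x)+\theta\sum_{l=2}^Lr_{l-1}\,\sigma\big(\sqrt{M/2}\,g_{l,j}\big)\Big).
\]
The summands are i.i.d.\ with $\psi_2$-norm at most $C$. By the choice of $\beta$, their mean is
\[
f^*(x)+\frac{-\beta+(\bar q-\beta)r}{\sqrt{2\pi}}=f^*(x).
\]
By (F2), \eqref{eq:couple} and $yf^*(x)\ge\gamma$, we conclude that $\P(\calG\cap\{y\ip\alpha{h_L}<\gamma/2\})\le Ce^{-cm\gamma^2}$.

Take $U_{L+1}=\alpha v^\top/\sqrt{m_{L+1}}$ and $U_l=0$ for $l\le L$. Then $\|U\|=\|\alpha\|\le2$, and by \eqref{eq:grad},
\[
y\ip{\nabla f_0(x)}U=y\ip\alpha{h_L}\,\frac{\tr\Sigma_{L+1}}{\sqrt{m_{L+1}}}.
\]
Given any $h_L\ne0$, the trace is binomial with parameters $m_{L+1}$ and $1/2$. By (F2), it is at least $m_{L+1}/4$ except with probability $2e^{-cm}$. When this holds and $y\ip\alpha{h_L}\ge\gamma/2$, the right side is at least $\gamma\sqrt m/8$.\qed

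\end{document}
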